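# A Short Proof of Convergence for Robust Blackbox Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Blackbox Optimization (RBO), due to Choromanski et al., runs projected gradient ascent on gradients estimated by $\ell_1$ regression. Its main guarantee bounds the average suboptimality by $\frac{13}{2}\mathcal BL/\sqrt T$ when a constant fraction $\rho$ of the function values is corrupted. The existing proof quotes the threshold theorem for LP decoding, which rests on order statistics, concentration inequalities and nets. We give a self-contained proof consisting of a pointwise inequality, a Gaussian integral and a symmetrization argument. It yields the original parameters and constant for $\rho\le 23\%$. It also covers every $\rho<\rho^*\approx0.239$ once the perturbations are scaled by a factor of order $\sqrt{\rho^*-\rho}$, and we show that this factor is necessary. The endpoint $\rho=\rho^*$, which the original statement includes, is false if the corrupted positions may depend on the perturbations, and true otherwise.

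## 1 Introduction

Policy search is often posed as a blackbox problem
$$\max_{\theta\in\Theta}F(\theta),\qquad \Theta\subset\mathbb R^d,$$
in which the reward $F$ can be evaluated but its gradient is unavailable. The RBO algorithm of Choromanski et al. [1] evaluates $F$ at $k$ random perturbations of the current point and fits a gradient by $\ell_1$ regression, also called LP decoding [2]. Their main result [1, Theorem 1] is that RBO converges on concave objectives even when nearly a quarter of the evaluations are replaced by arbitrary numbers.

The hard step is to show that the fitted gradient is accurate. For this, [1] quotes the theorem of Dwork, McSherry and Talwar [3] that LP decoding tolerates any corrupted fraction below $\rho^*\approx0.239$. That theorem was reproved and extended by Wang, Xu and Tang [4] and by Karmalkar and Price [5]. These are the simplest proofs we know, and they share one plan:

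1. Sort the measurements in a fixed direction and estimate the sum of the largest $\rho k$.
2. Prove that this sum concentrates.
3. Take a union bound over a net of the sphere.
4. Reach the remaining directions by expanding them in a series of net points.

An application to RBO must then also control the Taylor remainders of the uncorrupted measurements. Diakonikolas et al. [6, Theorem 4.1] analyze $\ell_1$ regression more directly, through convexity and a uniform deviation bound on a sphere, but only for a sufficiently small corrupted fraction.

We show that a direct argument reaches the sharp threshold. Ignore the Taylor remainders for a moment, and move away from the true gradient along a unit vector $u$. A measurement with perturbation $g$ changes the loss at rate $|x|$ if it is clean, and at rate at least $-|x|$ if it is corrupted, where $x=\langle g,u\rangle$. In both cases the rate is at least
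$$\min\{|x|,\,2a-|x|\}-2a\cdot\mathbf 1\{\text{corrupted}\}.\tag{1}$$
After summation, the adversary enters only through the number of corruptions, so nothing needs to be sorted. For $a=\sqrt{2\log2}$ the first term has mean exactly $2a\rho^*$. It is also Lipschitz in $x$, so symmetrization handles all directions at once, without a net.

The tools are classical. Inequality (1) is a pointwise form of the variational formula for tail sums familiar from Rockafellar and Uryasev [7]. Symmetrization and the contraction principle are in Ledoux and Talagrand [8, Lemma 6.3 and Theorem 4.12], and we prove the case we need. The reduction to a sphere is standard and is used in [6]. The ascent analysis is Zinkevich's [9], arranged around the three-point inequality [10].

Our contribution is to combine these so that one sum of independent terms accounts for both the corruptions and the Taylor remainders. The resulting error bound grows like $(\rho^*-\rho)^{-1/2}$, whereas [5, Theorem 1.2] gives $(\rho^*-\rho)^{-1}$. This is what lets us obtain the constant $13/2$ at $23\%$.

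Section 2 fixes the setting, Section 3 states the guarantees, and Section 4 treats the endpoint $\rho=\rho^*$. The complete proof of the main theorem is in Sections 6.2 and 6.3 of the Appendix.

## 2 Gradient Estimation by $\ell_1$ Regression

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Theta\subset\mathbb R^d$ is closed and convex, with diameter $\mathcal B<\infty$. We write $\theta^*$ for a maximizer of $F$ on $\Theta$.

### 2.1 The algorithm

The theorem concerns Algorithm 1 of [1] with $p=1$, $\alpha=0$, $\tau=0$ and Gaussian perturbations.

> **Algorithm 1 (RBO with LP decoding).** Start at $\theta_0\in\Theta$. For $t=0,\dots,T-1$:
>
> 1. Draw independent $g_1,\dots,g_k\sim\mathcal N(0,I_d)$.
> 2. Receive measurements $y_1,\dots,y_k$ of the differences $F(\theta_t+\sigma_tg_i)-F(\theta_t)$.
> 3. Let $\widehat\nabla F(\theta_t)$ be any minimizer of $w\mapsto\sum_i|y_i-\sigma_t\langle g_i,w\rangle|$.
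> 4. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t+\eta_t\widehat\nabla F(\theta_t)$ onto $\Theta$.

Gaussian queries leave $\Theta$. As is implicit in [1], concavity and smoothness are therefore assumed wherever $F$ is queried, that is, on $\mathbb R^d$. The Lipschitz condition is needed only on $\Theta$.

### 2.2 The noise model

In each epoch an adversary picks a set $S$ of at most $\rho k$ indices and replaces the values $F(\theta_t+\sigma_tg_i)$, $i\in S$, by arbitrary numbers. It may use $F$, the past and the current perturbations. As in [1, Theorem 1], all other values are exact.

## 3 Robust Gradient Recovery and Convergence

**Definition 1 (the threshold $\rho^*$).** Let $X\sim\mathcal N(0,1)$ and $a=\sqrt{2\log2}$. Since $\mathbb E[|X|;|X|>a]=e^{-a^2/2}\,\mathbb E|X|$, we have
$$\mathbb E[|X|;|X|>a]=\mathbb E[|X|;|X|\le a].\tag{2}$$
Set $\rho^*=\mathbb P(|X|>a)=0.23903\ldots$. For $0\le\rho<\rho^*$, put
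$$\Delta=\rho^*-\rho,\qquad \kappa=\sqrt{112\,\Delta}.$$

The following lemma bounds the error of one gradient estimate.

**Lemma 1.** *Let $F$ be concave and $\lambda$-smooth, and let $\rho<\rho^*$, $d\ge3$ and $k\ge10^6d/\Delta^2$. Fix $\theta$ and $\sigma>0$. With probability at least $1-e^{-d}$ over the perturbations, for every corruption of at most $\rho k$ measurements, every minimizer in step 3 satisfies*
$$\|\widehat\nabla F(\theta)-\nabla F(\theta)\|\le\frac{\sigma d\lambda}{\sqrt{18\Delta}}.$$

It leads to the main theorem.

**Theorem 1.** *Let $F$ be concave, $\lambda$-smooth and $L$-Lipschitz, and let $\rho<\rho^*$. Run Algorithm 1 with $k\ge10^6d/\Delta^2$ and*
$$0<\sigma_t\le\frac{\kappa L}{d\lambda\sqrt{t+1}},\qquad \eta_t=\frac{\mathcal B}{L\sqrt{t+1}}.$$
*For every $\gamma\in(0,1)$ and $T\le\gamma e^d$, with probability at least $1-\gamma$,*
$$F(\theta^*)-\frac1T\sum_{t=0}^{T-1}F(\theta_t)\le\frac{13}{2}\,\frac{\mathcal BL}{\sqrt T}.\tag{3}$$

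For $\rho\le0.23$ we have $\kappa\ge1$. In that range Theorem 1 contains [1, Theorem 1] with its original $\sigma_t$, $\eta_t$ and constant, and with $c_1=1$ in its condition $T\le\gamma e^{c_1d}$. The requirement on $k$ is then the condition $k\ge Cd$, with $C$ universal, that the proof in [1] uses. We have not optimized $C$.

For $0.23<\rho<\rho^*$ one may also keep the original $\sigma_t$, without the factor $\kappa$. The same proof then gives (3) with the constant $\max\{\frac{13}2,\frac32+\frac5\kappa\}$.

The strongly concave result [1, Theorem 2] follows as well, with its constant $6$ reduced to $3$.

**Theorem 2.** *In Theorem 1, suppose that $F$ is also $\mu$-strongly concave on $\Theta$, and use instead*
$$0<\sigma_t\le\frac{\kappa L^2}{d\mathcal B\mu\lambda(t+1)},\qquad \eta_t=\frac1{\mu(t+1)}.$$
*Then the right side of (3) can be replaced by $\dfrac{3L^2}{\mu}\cdot\dfrac{1+\log T}{T}$.*

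## 4 Behavior at the Threshold

The statement in [1] allows $\rho=\rho^*$ and has no factor $\kappa$. The theorem it quotes from [3], however, requires $\rho<\rho^*$. In the noise model of Section 2.2, both of our changes are unavoidable.

**Proposition 1.** *Let $d\ge20$, $0<c\le1$ and $\rho^*-10^{-10}c^2\le\rho\le\rho^*$. Take $F(\theta)=-\|\theta\|^2/2$ and let $\Theta$ be the unit ball, so that $L=\lambda=1$ and $\mathcal B=2$. Run Algorithm 1 from a unit vector with*
$$\sigma_t=\frac{c}{d\sqrt{t+1}},\qquad\eta_t=\frac2{\sqrt{t+1}}.$$
*There is an adversary for which (3) fails at $T=700$ with probability tending to $1$ as $k\to\infty$.*

Taking $c=1$, $\gamma=1/2$ and $d$ large refutes the original statement at $\rho^*$ and just below it, whatever the value of $c_1$. Taking $c=10^5\sqrt\Delta$ for small $\Delta$ shows that $\kappa$ has the best possible order.

Under a weaker reading of "arbitrarily corrupted", our proof gives the original statement including its endpoint.

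**Proposition 2.** *Suppose that in each epoch $S$ is fixed before the perturbations are drawn, while the corrupted values remain arbitrary. Then Lemma 1 and Theorems 1 and 2 hold for all $\rho\le\rho^*$, with $\Delta$ replaced by $1/10$ and hence with $\kappa>1$.*

## 5 Conclusion

Charging a fixed price $2a$ for each corrupted measurement reduces the robustness of LP decoding to a lower bound on a sum of independent Lipschitz functions. This gives a short, self-contained proof of the convergence theorem for RBO. It also identifies how fast the perturbations must shrink as the corrupted fraction approaches $\rho^*$.

## 6 Appendix

### 6.1 Definitions

The function $F$ is *$L$-Lipschitz* if $|F(x)-F(y)|\le L\|x-y\|$ for $x,y\in\Theta$. Differentiating along a segment gives $\langle\nabla F(x),y-x\rangle\le L\|y-x\|$ for such $x,y$.

It is *$\lambda$-smooth* if $\nabla F$ is $\lambda$-Lipschitz. For concave $F$, this gives
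$$0\le F(x)+\langle\nabla F(x),y-x\rangle-F(y)\le\tfrac\lambda2\|y-x\|^2.\tag{4}$$

It is *$\mu$-strongly concave* on $\Theta$ if the middle expression in (4) is at least $\frac\mu2\|y-x\|^2$ for $x,y\in\Theta$.

Below, $u$ and $u'$ range over unit vectors, and $g\sim\mathcal N(0,I_d)$.

### 6.2 Proof of Lemma 1

We begin with the standard symmetrization and contraction estimate.

**Lemma 2.** *For $i\le k$, let $f_i:\mathbb R^d\times\mathbb R\to\mathbb R$ be measurable and $M$-Lipschitz in its second argument, with $f_i(\cdot,0)=0$. Put $\phi_i(u)=f_i(g_i,\langle g_i,u\rangle)$ and $Z=\max_u\sum_i(\mathbb E\phi_i(u)-\phi_i(u))$. Then for $z\ge0$,*
$$\mathbb P(Z\ge z)\le2^{d/2}\exp\Big(-\frac{z^2}{16M^2k}\Big).$$

*Proof.* Rescale so that $M=1$. The function $\Psi(x)=\exp(x_+^2/(16k))$ is convex and nondecreasing. Let $\phi_i'$ be independent copies of the $\phi_i$, and let $\varepsilon_i$ be independent uniform signs. Jensen's inequality and the symmetry of $\phi_i'-\phi_i$ give the first inequality below, and convexity gives the second:
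$$\mathbb E\Psi(Z)\le\mathbb E\Psi\Big(\max_u\sum_i\varepsilon_i\big(\phi_i'(u)-\phi_i(u)\big)\Big)\le\mathbb E\Psi\Big(2\max_u\sum_i\varepsilon_i\phi_i(u)\Big).$$

We claim that replacing $\phi_i(u)$ by $\ell_i(u)=\langle g_i,u\rangle$, one index at a time, never decreases the last expectation. Condition on everything except $\varepsilon_i$, and let $h(u)$ be the sum of the other terms. Put $A_\pm=\max(h\pm\phi_i)$ and $B_\pm=\max(h\pm\ell_i)$. Then
$$\max\{A_+,A_-\}=\max(h+|\phi_i|)\le\max(h+|\ell_i|)=\max\{B_+,B_-\},$$
$$A_++A_-\le\max_{u,u'}\big(h(u)+h(u')+|\ell_i(u)-\ell_i(u')|\big)=B_++B_-.$$
Lower the smaller of $B_\pm$ until the two sums agree. The numbers $A_\pm$ then lie between the two $B$'s and have the same midpoint. Hence $\Psi(2A_+)+\Psi(2A_-)\le\Psi(2B_+)+\Psi(2B_-)$, which proves the claim.

After all replacements the maximum equals $\|\sum_i\varepsilon_ig_i\|$, which has the law of $\sqrt k\,\|g\|$. Therefore $\mathbb E\Psi(Z)\le\mathbb Ee^{\|g\|^2/4}=2^{d/2}$, and Markov's inequality finishes the proof. ∎

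*Proof of Lemma 1.* Set
$$s=\frac{\sigma d\lambda}{10\sqrt{18\Delta}},\qquad\beta=\frac{\sigma\lambda}{18s},\qquad\text{so that}\quad\beta^2d^2=\frac{50}9\Delta.$$
Substitute $w=\nabla F(\theta)+sv$ in step 3. Up to the factor $\sigma s$, the loss becomes
$$\Phi(v)=\sum_i|\langle g_i,v\rangle+e_i|,\qquad e_i=\frac{\sigma\langle g_i,\nabla F(\theta)\rangle-y_i}{\sigma s}.$$
For $i\notin S$ we have $e_i=\xi(g_i)$, where by (4)
$$\xi(g):=\frac{F(\theta)+\sigma\langle g,\nabla F(\theta)\rangle-F(\theta+\sigma g)}{\sigma s}\in\big[0,\,9\beta\|g\|^2\big].$$
It suffices to show that $\Phi(10u)>\Phi(9u)$ for every $u$. By convexity, every minimizer then has $\|v\|<10$, which is the claim.

**Step 1: a pointwise inequality.** Let $D(x,e)=|10x+e|-|9x+e|$. Always $D(x,e)\ge-|x|$. If $e\ge0$, then $D(x,e)=|x|$ unless $-e/9<x<0$. Thus
$$D(x,\xi(g))\ge|x|-2|x|\,\mathbf 1\{-\beta\|g\|^2<x<0\}.\tag{5}$$
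Define
$$f(g,x)=\min\{D(x,\xi(g)),\,2a-|x|\}.$$
This function is $19$-Lipschitz in $x$ and vanishes at $x=0$. For $i\notin S$ we have $D(x,e_i)\ge f(g_i,x)$. For $i\in S$ we have $D(x,e_i)\ge-|x|\ge f(g_i,x)-2a$. So, whatever the adversary does,
$$\Phi(10u)-\Phi(9u)\ge\sum_if(g_i,\langle g_i,u\rangle)-2a\rho k.\tag{6}$$

**Step 2: the mean.** Fix $u$ and let $x=\langle g,u\rangle$. By (2),
$$\mathbb E\min\{|x|,2a-|x|\}=2a\rho^*.$$

To integrate the last term of (5), write $x=RU$, where $R=\|g\|$ is independent of $U$. The density of $U$ is proportional to $(1-z^2)^{(d-3)/2}$ on $[-1,1]$. Since $d\ge3$, it is at most its value $q$ at $0$. Evaluating the density of $x$ at $0$ gives $q\,\mathbb ER^{-1}=1/\sqrt{2\pi}<2/5$. The moment identity $\mathbb ER^{j+2}=(d+j)\mathbb ER^j$ gives $\mathbb ER^3=(d^2-1)\mathbb ER^{-1}$. Hence
$$2\,\mathbb E\big[R|U|;\,-\beta R<U<0\big]\le q\beta^2\,\mathbb ER^3\le\tfrac25\beta^2d^2=\tfrac{20}9\Delta.\tag{7}$$
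Since $2a>21/9$, we conclude from (5) and (7) that
$$\mathbb Ef(g,\langle g,u\rangle)\ge2a\rho^*-\tfrac{20}9\Delta\ge2a\rho+\tfrac19\Delta.\tag{8}$$

**Step 3: all directions at once.** Apply Lemma 2 with $f_i=f$, $M=19$ and $z=k\Delta/9$. By (8), the right side of (6) is positive for every $u$, except with probability at most
$$2^{d/2}\exp\big(-k\Delta^2/684^2\big)\le2^{d/2}e^{-2d}\le e^{-d}.\qquad∎$$

### 6.3 Proof of Theorem 1

If $d\le2$, then $T\le7$, and (3) follows from $F(\theta^*)-F(\theta_t)\le\mathcal BL$. So let $d\ge3$, and put $\epsilon_t=\|\widehat\nabla F(\theta_t)-\nabla F(\theta_t)\|$.

Apply Lemma 1 in each epoch, conditionally on the past, and note that $\kappa/\sqrt{18\Delta}=\sqrt{112/18}<5/2$. With probability at least $1-Te^{-d}\ge1-\gamma$,
$$\epsilon_t\le\frac52\cdot\frac{\sigma_td\lambda}{\kappa}\qquad\text{for all }t<T.\tag{9}$$

Write $r_t=\|\theta_t-\theta^*\|$ and $\delta_t=\|\theta_{t+1}-\theta_t\|$. The optimality condition for the projection gives
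$$\eta_t\langle\widehat\nabla F(\theta_t),\theta^*-\theta_{t+1}\rangle\le\langle\theta_{t+1}-\theta_t,\theta^*-\theta_{t+1}\rangle=\tfrac12(r_t^2-r_{t+1}^2-\delta_t^2).$$
Split $\theta^*-\theta_t$ at $\theta_{t+1}$ and use $L\delta_t-\delta_t^2/(2\eta_t)\le\eta_tL^2/2$. This yields
$$\begin{aligned}\langle\nabla F(\theta_t),\theta^*-\theta_t\rangle&\le\langle\widehat\nabla F(\theta_t),\theta^*-\theta_{t+1}\rangle+\mathcal B\epsilon_t+L\delta_t\\&\le\frac{r_t^2-r_{t+1}^2}{2\eta_t}+\mathcal B\epsilon_t+\frac{\eta_tL^2}2.\end{aligned}\tag{10}$$

By concavity, the left side is at least $F(\theta^*)-F(\theta_t)$. Since $1/\eta_t$ increases and $r_t\le\mathcal B$, the first terms on the right sum to at most $\mathcal B^2/(2\eta_{T-1})$. By (9), $\epsilon_t\le\frac52L/\sqrt{t+1}$. Therefore
$$\sum_{t<T}\big(F(\theta^*)-F(\theta_t)\big)\le\frac{\mathcal BL\sqrt T}2+\Big(\frac52+\frac12\Big)\sum_{t<T}\frac{\mathcal BL}{\sqrt{t+1}}\le\frac{13}2\mathcal BL\sqrt T.\qquad∎$$

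### 6.4 Proof of Theorem 2

Strong concavity gives
$$F(\theta^*)-F(\theta_t)\le\langle\nabla F(\theta_t),\theta^*-\theta_t\rangle-\tfrac\mu2r_t^2.$$
The right side is at most $Lr_t-\frac\mu2r_t^2\le L^2/(2\mu)$. This settles the case $d\le2$, where $T\le7$.

For $d\ge3$, (9) and (10) hold as before and give
$$F(\theta^*)-F(\theta_t)\le\frac\mu2\big(t\,r_t^2-(t+1)r_{t+1}^2\big)+\frac{3L^2}{\mu(t+1)}.$$
The first terms telescope to a nonpositive number, and $\sum_{t<T}1/(t+1)\le1+\log T$. ∎

### 6.5 Proof of Proposition 1

Fix $t<700$ and put $r=700/\sqrt{t+1}$. We show that the adversary can force the error $v=\widehat\nabla F(\theta_t)-\nabla F(\theta_t)$ to have norm greater than $r$, with probability tending to $1$ uniformly in $\theta_t$. In that case
$$\|\theta_t+\eta_t\widehat\nabla F(\theta_t)\|=\|(1-\eta_t)\theta_t+\eta_tv\|\ge\eta_tr-1\ge1,$$
so $\theta_{t+1}$ is a unit vector. By a union bound, the left side of (3) then equals $1/2>13/\sqrt{700}$ with probability tending to $1$.

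**The adversary.** Let $x$ and $x_i$ be the first coordinates of $g$ and $g_i$. Put $z=c/5600$ and $\delta=z^2/30$. By (2) and continuity, there is $a'\in(a,2)$ with
$$\mathbb E[|x|;|x|\le a']-\mathbb E[|x|;|x|>a']=2\,\mathbb E[|x|;a<|x|\le a']=\delta.$$
Then $\mathbb P(|x|>a')\le\rho^*-\delta/4<\rho$. So $S=\{i:|x_i|>a'\}$ has at most $\rho k$ elements with probability tending to $1$. If it is larger, the adversary does nothing.

The error minimizes $\Phi(v)=\sum_i|\langle g_i,v\rangle+e_i|$, where a clean measurement has $e_i=b(g_i)$ with $b(g)=\sigma_t\|g\|^2/2$. For $i\in S$, the adversary reports the value that makes $e_i=-2r\|g_i\|\operatorname{sign}(x_i)$.

**The limiting loss.** By the law of large numbers and convexity, $\Phi/k$ converges almost surely and uniformly on the ball $\|v\|\le2r$. Up to an additive constant, the limit there is
$$H(v)=\mathbb E\big[|\langle g,v\rangle+b(g)|;\,|x|\le a'\big]-v_1\,\mathbb E[|x|;|x|>a'].$$
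The function $H$ is convex and is unchanged when $(v_2,\dots,v_d)$ is negated. Hence $H(v)\ge H(v_1,0,\dots,0)$. Averaging over the sign of $x$ turns $|v_1x+b|$ into $|v_1x|+(b-|v_1x|)_+$. Therefore
$$H(v_1,0,\dots,0)\ge h(|v_1|)+\delta|v_1|,\qquad h(s):=\mathbb E\big[(b(g)-s|x|)_+;\,|x|\le a'\big],$$
with equality for $v_1\ge0$. Since $h$ is nonincreasing, $H\ge h(r)$ on the ball $\|v\|\le r$. On the other hand, $H(2r,0,\dots,0)=h(2r)+2\delta r$.

The variable $\|g\|^2-x^2$ is independent of $x$. By Chebyshev's inequality and $d\ge20$, it is at least $d/2$ with probability at least $1/2$. On that event $b(g)\ge\sigma_td/4=2rz$. It follows that
$$h(r)-h(2r)\ge\frac r2\,\mathbb E[|x|;|x|\le z]\ge\frac{rz^2}{10}>2\delta r.$$
Thus $H(2r,0,\dots,0)<\min_{\|v\|\le r}H(v)$. With probability tending to $1$, no minimizer of $\Phi$ lies in the ball of radius $r$. The law of $\Phi$ does not depend on $\theta_t$, so this convergence is uniform in $\theta_t$. ∎

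### 6.6 Proof of Proposition 2

Condition on $S$ and repeat the proof of Lemma 1 with $\Delta=1/10$. Take $f_i(g,x)=-|x|$ for $i\in S$ and $f_i(g,x)=D(x,\xi(g))$ for $i\notin S$. Then
$$\Phi(10u)-\Phi(9u)\ge\sum_if_i(g_i,\langle g_i,u\rangle).$$
By (5) and (7), the right side has mean at least
$$k\Big((1-2\rho^*)\sqrt{2/\pi}-\tfrac{20}9\Delta\Big)>\frac{k\Delta}9.$$
Lemma 2 now applies as in Step 3, and Sections 6.3 and 6.4 are unchanged. ∎
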